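# Relative-Error Approximation of the Covariance Matching Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—The DACoM model for domain adaptation minimizes $f(P)=\|P^TAP\|_F^2+\mathrm{tr}(P^TBP)$ over $p\times d$ matrices with orthonormal columns. Its local minimizers can be worse than the optimum by any factor. We ask whether the global optimum can be approximated in relative error without an eigenvalue gap. We take $A$ symmetric and, as in the original analysis, $B$ positive definite. We show that the model is exactly a covering problem for the eigenvalue curves of $B+2tA-t^2I$. This gives an exact Courant–Fischer formula, and a Ky Fan formula that holds up to a factor $O(\min\{d,\log 2\kappa\})$, where $\kappa$ measures the size of $\|A\|_2^2$ relative to $B$. That factor is sharp in the worst case. Our main result removes the dependence on $\kappa$: a randomized algorithm attains ratio $O(\log 2d\,\log^2 2p)$ with probability at least $2/3$. In exact arithmetic, it uses $O(p^2\log^2 2\kappa)$ eigenvalue decompositions and two semidefinite programs.

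**Index Terms**—Covariance matching, domain adaptation, approximation algorithm, minimax principle, symmetric matrix pencil

## 1 Introduction

Covariance matching adapts one domain to another by projecting both into a common space where their second moments nearly agree. In the DACoM model of Li and Zhang [1], the mismatch is $\|P^TAP\|_F^2$. Here $A=\mathrm{diag}(\Sigma_1,-\Sigma_2)$ contains the two covariance matrices, and a second matrix $B$ carries the geometric and label information.

The model is non-convex. Li and Zhang solve it by eigen-updating, and prove convergence to a local minimizer when a certain eigenvalue gap is at least $2\|A\|_2^2$. This leaves two difficulties. The required gap grows with the weight of the covariance term, and local optimality alone does not control the objective value (Section 6.1).

We ask whether one can always compute a projection whose cost is within a small factor of the global minimum, however strongly the covariances are matched. We answer this for positive definite $B$, in three steps.

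1. We prove that DACoM is equivalent to finding a positive semidefinite matrix of least trace that pushes one eigenvalue curve below zero. Unlike projections, feasible matrices of this problem can be added.
2. We identify $d$ nonlinear eigenvalues of the model. They satisfy an exact minimax principle, and their sum determines the optimum up to a logarithm of a condition number. The logarithm cannot be removed.
3. We give a randomized algorithm with ratio $O(\log 2d\,\log^2 2p)$, independent of the condition number. This is the main result.

Section 2 reviews earlier work, and Section 3 introduces the covering model. Section 4 gives the spectral bounds. The algorithm and its guarantee are in Section 5, followed by examples in Section 6 and concluding remarks in Section 7. Proofs are collected in Appendix A.

## 2 Related Work

*Nonlinear eigenvalue problems.* Self-consistent iterations such as eigen-updating are analyzed under gap conditions in [2]. For $d=1$, DACoM is a convex minimization over a numerical range, a problem treated by Lu [3]. We know of no earlier relative-error guarantee for DACoM with $d>1$.

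*Orthogonally constrained optimization.* General quadratic optimization over the Grassmannian is NP-hard [4]. Semidefinite rounding gives logarithmic ratios for maximizing quadratic forms under orthogonality constraints [5], [6]. For minimizing a nonnegative cost, such results apply only after a large shift of the objective. Shu [7] explains this for the unbalanced Procrustes problem, which he proves NP-hard. Covariance matching also appears in fair PCA, where it has been handled by semidefinite relaxation [8].

*Isotropic subspaces.* The closest earlier result is due to Li and Sze [9]. In their work on higher-rank numerical ranges (see also [10]), they express the largest dimension of a common isotropic subspace of two Hermitian forms through the inertias of the pencil. Our Lemma A.1 is a real, one-sided version of that theorem, and the idea of pairing blocks of a canonical form is theirs. Their theorem concerns existence and does not control a trace objective.

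*Tools.* Our relaxation is a matrix analogue of the knapsack-cover inequalities [11], solved by the perceptron method. The rounding uses spectral averaging, Boole's identity and the Rademacher–Menshov decomposition. Related operator identities appear in [12]. The root-exponential filter is suggested by Newman's rational approximation [13].

## 3 Covering Model

### 3.1 Problem Statement

Let $A\ne0$ and $B$ be real symmetric matrices of order $p$, and let $1\le d\le p$. We study
$$f_*=\min_{P\in\mathbb R^{p\times d},\;P^TP=I}f(P),\qquad f(P)=\|P^TAP\|_F^2+\mathrm{tr}(P^TBP).\tag{1}$$
No sign condition is placed on $A$. Although [1] describes it as positive semidefinite, $\mathrm{diag}(\Sigma_1,-\Sigma_2)$ is indefinite whenever both covariances are nonzero. Conversely, every symmetric matrix takes this form in a suitable orthonormal basis.

**Throughout, we assume $B\succ0$**, as in [1]. This can be arranged by adding a multiple of $I$ to $B$. The minimizers do not change, but our ratios then refer to the shifted objective. Any shift that makes $B$ positive definite is allowed, however close to singular the result is.

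Eigenvalues are listed in nondecreasing order. We write
$$a=\|A\|_2,\qquad b=\frac1d\sum_{k\le d}\lambda_k(B),\qquad \kappa=\max\{1,a^2/b\}.$$
Let $P_0$ consist of orthonormal eigenvectors for the $d$ smallest eigenvalues of $B$. Evaluating $f(P_0)$ gives $db\le f_*\le2\kappa db$.

### 3.2 Motivation

Consider the matrix curve
$$F_t=B+2tA-t^2I,\qquad t\in\mathbb R.$$
For a unit vector $x$ we have $f(x)=\max_t x^TF_tx$. More generally,
$$P^TF_tP=S-(P^TAP-tI)^2\preceq S,\qquad S=P^TBP+(P^TAP)^2.\tag{2}$$
Hence $\Omega=PSP^T$ has trace $f(P)$, and $F_t-\Omega$ is negative semidefinite on the range of $P$ for every $t$. We now allow this subspace to change with $t$.

### 3.3 Equivalent Problem

**Definition 3.1.** A matrix $\Omega\succeq0$ *covers* $t$ if $\lambda_d(F_t-\Omega)\le0$. It is a *cover* if it covers every real $t$.

**Theorem 3.1.** *We have $f_*=\min\{\mathrm{tr}\,\Omega:\Omega\text{ is a cover}\}$. Given a cover $\Omega$ and $\varepsilon>0$, one randomly perturbed eigenvalue problem of order $2p$ yields, with probability one, a feasible $P$ with $f(P)\le\mathrm{tr}\,\Omega+\varepsilon$.*

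The proof is in Appendix A.1. Since covering is monotone in $\Omega$, different values of $t$ can be handled separately and the resulting matrices added.

## 4 Optimality and Spectral Bounds

### 4.1 Minimax Principle

Define the nonlinear eigenvalues $\nu_k=\max_t\lambda_k(F_t)$, and put $\nu=\nu_1+\dots+\nu_d$.

**Theorem 4.1.** *For $1\le k\le p$,*
$$\nu_k=\min_{\dim V=k}\ \max_{x\in V,\,\|x\|=1}\big\{(x^TAx)^2+x^TBx\big\}.$$

The proof is also in Appendix A.1.

### 4.2 Ky Fan Bounds

Without the covariance term, Ky Fan's theorem would give $f_*=\nu$. With it, we lose a logarithm.

**Theorem 4.2.** *We have*
$$\nu\le f_*\le\min\{d,\ 4\log_2\kappa+19\}\,\nu.$$
*A feasible $P$ with $f(P)\le(4\log_2\kappa+19)\nu$ can be computed with $O(\log2\kappa)$ eigenvalue decompositions. For every $d$, there is an instance with $\log 2\kappa=O(d)$ and $f_*\ge d\nu/66$.*

The bounds are proved in Appendix A.2, and the instance is given in Section 6.2. The following notation is used in that proof and in the main algorithm:
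$$t_0=\frac b{4a},\qquad m=\lceil\log_28\kappa\rceil,\qquad\mathcal T_0=\{\pm2^jt_0:0\le j<m\},$$
$$\mathcal I=\{s:2t_0\le|s|\le2a\},\qquad\Omega_0=P_0(P_0^TBP_0+bI)P_0^T.$$

## 5 Algorithm

Theorem 4.2 pays separately for each scale of $t$. To avoid this, we solve one relaxation for all scales and round it with shared random vectors.

### 5.1 Fractional Covers

Let $\phi(\lambda)=1/\max\{\lambda,1\}$. A matrix $\Omega\succ0$ *fractionally covers* $t$ if
$$\mathrm{tr}\,\phi(G_t)\ge d,\qquad G_t=\Omega^{-1/2}F_t\Omega^{-1/2}.$$
An ordinary cover needs $d$ eigenvalues of $G_t$ to be at most one. Here, a larger eigenvalue $\lambda$ receives partial credit $1/\lambda$.

**Lemma 5.1.** *With $O(m^2p^2)$ eigenvalue decompositions, one can find $\Omega\succ0$ with $\mathrm{tr}\,\Omega\le12f_*$ that fractionally covers every $t\in\omega\mathcal T_0$, for every $\omega\in[1,2)$.*

The proof is in Appendix A.3.

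### 5.2 Rounding

Let $C=c_0\ln^2(2p)$, where $c_0$ is a sufficiently large absolute constant, and let $\Lambda=Cp^3$. Define the filter
$$\psi(\lambda)=\begin{cases}\dfrac{e^{-u}}{1+u},\quad u=\sqrt{C/\lambda},&\lambda>0,\\[4pt]0,&-\Lambda\le\lambda\le0,\\1,&\lambda<-\Lambda.\end{cases}$$
Draw $\omega$ with $\log_2\omega$ uniform on $[0,1)$, and put $\mathcal T=\omega\mathcal T_0$. Independently, draw standard Gaussian vectors $g_1,\dots,g_d\in\mathbb R^p$ and put
$$R=[\,g_1,\ g_2/\sqrt2,\ \dots,\ g_d/\sqrt d\,].$$
Then $\mathbb E\,RR^T=\eta_dI$, where $\eta_d=\sum_{i\le d}1/i$. For a family of matrices $\Psi_t$, define the semidefinite program
$$\mathrm{env}(\Psi)=\min\{\mathrm{tr}(\Omega\Xi):\ \Xi\succeq\Psi_tRR^T\Psi_t^T\text{ for all }t\in\mathcal T\}.\tag{3}$$

> **Algorithm 1. Covering and Rounding**
>
> **Inputs.** $A,B,d$. **Output.** $P$.
>
> 1. Compute $P_0$, $\Omega_0$ and $\mathcal T_0$.
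> 2. Compute $\Omega$ by Lemma 5.1.
> 3. For $i=1,2$, independently:
>    - Draw $\omega$ and $R$.
>    - Find $\Xi$ solving (3) within a factor of two, for $\Psi_t=\psi(G_t)$.
>    - Set $\Omega_i=\Omega^{1/2}(CI+240\,\Xi)\Omega^{1/2}$.
> 4. Apply the construction of Theorem 3.1 to $\Omega_0+2\Omega_1+2\Omega_2$ with $\varepsilon=db$. Return the result, or $P_0$ if the construction fails.

### 5.3 Computational Complexity

We use exact real arithmetic and count an eigenvalue decomposition as a primitive. Algorithm 1 needs $O(p^2\log^22\kappa)$ decompositions of order at most $2p$. It also solves two semidefinite programs, each with $2m$ constraints of order $p$, to constant relative accuracy. Its work is therefore polynomial in $p$ and $\log2\kappa$. We do not analyze floating-point errors.

### 5.4 Approximation Analysis

**Theorem 5.1.** *For every symmetric $A\neq0$, every $B\succ0$ and every $1\le d\le p$, Algorithm 1 returns a feasible $P$ such that, with probability at least $2/3$,*
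$$f(P)\le\rho f_*,\qquad\rho=c\,\ln(2d)\ln^2(2p),$$
*where $c$ is an absolute constant.*

The theorem rests on two lemmas. The first says that rounding succeeds at any one value of $t$.

**Lemma 5.2.** *Let $G$ be a fixed symmetric matrix of order $p$ with $\mathrm{tr}\,\phi(G)\ge d$. With probability at least $1-1/(50p)$,*
$$\lambda_d\big(G-CI-240\,\psi(G)RR^T\psi(G)\big)\le0.$$

The second says that one cheap ellipsoid contains the filtered vectors at all scales.

**Lemma 5.3.** *For every fixed $\Omega\succ0$, the family $\Psi_t=\psi(G_t)$ satisfies*
$$\mathbb E\,\mathrm{env}(\Psi)=O(\eta_d\log^22p)\,\mathrm{tr}\,\Omega.$$

The lemmas are proved in Appendices A.4 and A.5, and the theorem in Appendix A.6. Because $\rho$ does not depend on $A$, we can enforce the matching as tightly as we like.

**Corollary 5.1.** *Suppose that some feasible $P$ has $P^TAP=0$. Let $f_0$ be the least value of $\mathrm{tr}(P^TBP)$ among such $P$. For $0<\delta<1$, with work polynomial in $p$ and $\log(2\kappa\max\{1,\mathrm{tr}\,B\}/\delta)$, one finds with probability at least $2/3$ a feasible $P$ satisfying*
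$$\|P^TAP\|_F\le\delta,\qquad\mathrm{tr}(P^TBP)\le\rho f_0.$$

To see this, multiply $A$ by $\sqrt{\rho\,\mathrm{tr}B}/\delta$ and apply Theorem 5.1. The new optimum is at most $f_0$, and $f_0\le\mathrm{tr}\,B$.

## 6 Examples

### 6.1 Local Minimizers

Take $d=1$, $A=\mathrm{diag}(1,-1)$ and $B=\mathbf 1\mathbf 1^T+\varepsilon I$. For $x=(\cos\theta,\sin\theta)^T$ and $s=\sin2\theta$, we have $f(x)=2+s-s^2+\varepsilon$. Thus $s=1$ gives a local minimum of value $2+\varepsilon$, while $f_*=\varepsilon$.

### 6.2 Sharpness of Theorem 4.2

Let $D=\mathrm{diag}(4^i)_{i\le d}$ and $u=(2^i)_{i\le d}$, and put
$$A=\begin{bmatrix}d^{-1/2}uu^T&D\\D&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\0&I_d\end{bmatrix}+d^{-2}I.$$
Then $\log2\kappa=O(d)$. The term $d^{-2}I$ adds $1/d$ to both $f_*$ and $\nu$, so we first compute without it.

The cost vanishes on $\{(x,0):u^Tx=0\}$, so $\nu_k=0$ for $k<d$. On the range of $\begin{bmatrix}I\\Z\end{bmatrix}$, the form $A$ has matrix
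$$M(Z)=d^{-1/2}uu^T+DZ+Z^TD.$$
This vanishes for $Z_{ij}=-d^{-1/2}/(2^{i-j}+2^{j-i})$. Row sums give $\|Z\|_2\le2.5\,d^{-1/2}$, so $\nu_d\le6.25/d$ by Theorem 4.1.

Conversely, suppose $f(P)\le1/2$. The upper block $P_1$ of $P$ then satisfies $P_1^TP_1\succeq I/2$. Writing $P=\begin{bmatrix}I\\Z\end{bmatrix}P_1$ and keeping only diagonal entries, we get
$$f(P)\ge\tfrac12\|Z\|_F^2+\tfrac14\|M(Z)\|_F^2\ge\sum_{i\le d}\Big(\tfrac12Z_{ii}^2+4(d^{-1/2}+2Z_{ii})^2\Big)\ge\frac4{33}>\frac19.$$
Restoring the shift gives $f_*\ge1/9$ and $\nu\le7.25/d$, and hence $f_*\ge d\nu/66$.

### 6.3 Gap of the Relaxation

Take $A=\mathrm{diag}(-2,-4,\dots,-2d)\oplus I_d$ and $B=4I_d\oplus0_d$, so that
$$F_t=\mathrm{diag}\big(4(1-it)-t^2\big)_{i\le d}\oplus(2t-t^2)I_d.$$
The matrix $\Omega=(2/d)I$ has trace $4$ and fractionally covers every $t$. For $t\le0$, the second block supplies $d$. For $t>0$, the first block has at most $\min\{d,1/t\}$ positive entries, and the second supplies at least that amount.

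On the other hand, $t=1/(2k)$ shows that $\nu_{d-k+1}\ge1/(2k)$. Hence $f_*\ge\eta_d/2$. Adding $I/d$ to both $B$ and $\Omega$ makes $B$ positive definite and preserves both conclusions, with $\mathrm{tr}\,\Omega=6$. So any ratio measured against this relaxation is $\Omega(\log d)$.

## 7 Conclusion

For positive definite $B$, covariance matching is exactly a covering problem for one eigenvalue curve. The Courant–Fischer theorem extends to it without loss, and the Ky Fan theorem extends with a sharp logarithmic loss. The global optimum can be approximated within a polylogarithmic factor, whatever the weight of the covariance term.

The constants in Algorithm 1 are large, so the construction of Theorem 4.2 is the one better suited to computation. We prove no hardness of approximation, and whether a constant ratio is possible remains open.

## Appendix A: Proofs

### A.1 Proofs of Theorems 3.1 and 4.1

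**Lemma A.1.** *Let $\Phi(t)=H+2tA-t^2I$ with $H$ symmetric. Suppose that $\det\Phi$ has only simple roots and that $\lambda_k(\Phi(t))<0$ for all real $t$. Then there is a $k$-dimensional subspace whose unit vectors satisfy $x^THx+(x^TAx)^2<0$.*

*Proof.* Consider the pencil
$$L(t)=\begin{bmatrix}H&0\\0&I\end{bmatrix}+tL_1,\qquad L_1=\begin{bmatrix}2A&I\\I&0\end{bmatrix}.$$
For $z=(x,y)$,
$$z^TL(t)z=x^T\Phi(t)x+\|y+tx\|^2.\tag{4}$$
Thus $L(t)$ and $\Phi(t)$ have the same determinant and the same number of negative eigenvalues.

The null vectors $w_\tau$ at the $2p$ roots form a basis of $\mathbb C^{2p}$. They satisfy $w_\sigma^TL(t)w_\tau=0$ for $\sigma\neq\tau$ and all $t$. Also $w_\tau^TL(t)w_\tau=(t-\tau)w_\tau^TL_1w_\tau$, and the last factor is nonzero because $L_1$ is nonsingular.

If $\mathrm{Im}\,\tau>0$, scale $w_\tau$ so that $w_\tau^TL_1w_\tau=-2i$, and take $w_{\bar\tau}=\overline{w_\tau}$. The form $L(t)$ then has the constant value $-\mathrm{Im}\,\tau$ on $\mathrm{Re}\,w_\tau$ and $+\mathrm{Im}\,\tau$ on $\mathrm{Im}\,w_\tau$. Each conjugate pair therefore contributes exactly one negative direction. Let $n_0$ be the number of pairs.

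At a real root, scale the real vector $w_\tau$ so that its value is $t-\tau$ or $\tau-t$. List the roots of the first kind as $\alpha_1<\alpha_2<\cdots$ and those of the second kind as $\beta_1<\beta_2<\cdots$. Away from the roots, the number of negative eigenvalues is
$$n_0+\#\{i:\alpha_i>t\}+\#\{i:\beta_i<t\}\ge k.$$
This number equals $p$ for large $|t|$, so there are $q=p-n_0$ roots of each kind.

Put $r=\max\{k-n_0,0\}$. For $i\le r$ we have $\beta_i<\alpha_{q-r+i}$. Otherwise, a point between these two roots would have count at most $n_0+(r-i)+(i-1)<k$. On the sum of their two null vectors, $L(t)$ has the constant negative value $\beta_i-\alpha_{q-r+i}$.

These $r$ sums, together with $k-r$ of the vectors $\mathrm{Re}\,w_\tau$, are mutually orthogonal for every $L(t)$. They span a $k$-dimensional space on which every $L(t)$ is negative definite. By (4), the map $z\mapsto x$ is injective on this space, and every $\Phi(t)$ is negative definite on its image. Taking $t=x^TAx$ finishes the proof. ∎

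The simple-root hypothesis holds for almost every $H$. Indeed, the discriminant is a polynomial in $H$, and it is nonzero for a suitable $H$ that is diagonal in an eigenbasis of $A$.

*Proof of Theorem 3.1.* By (2), some cover has trace $f_*$. Conversely, let $\Omega$ be a cover. Draw $\Delta\succ0$ with $\mathrm{tr}\,\Delta\le\varepsilon$ from a distribution with a density. Apply Lemma A.1 with $H=B-\Omega-\Delta$ and $k=d$. Choose an orthonormal basis $P=[x_1,\dots,x_d]$ of the resulting subspace that diagonalizes $P^TAP$. Then
$$f(P)=\sum_if(x_i)\le\sum_ix_i^T(\Omega+\Delta)x_i\le\mathrm{tr}\,\Omega+\varepsilon.\qquad∎$$

*Proof of Theorem 4.1.* Since $x^TF_tx\le f(x)$ for unit $x$, the Courant–Fischer theorem shows that $\nu_k$ is at most the minimax value. For the reverse inequality, apply Lemma A.1 to $H=B-\nu_kI-\Delta$ and let $\Delta\to0$. ∎

### A.2 Proof of Theorem 4.2

We first record three facts.

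**(F1)** The matrix $\Omega_0$ has trace $2db$ and covers every $s\notin\mathcal I$. Indeed, for such $s$ we have $2a|s|-s^2\le b$, so $F_s\preceq B+bI$.

**(F2)** If $1\le s/t\le2$, then $F_s\preceq(s/t)F_t$, because the difference is $(s/t-1)B+(s^2-st)I$. Consequently, if $\Omega$ covers $t$, then $2\Omega$ covers $s$. The same holds for fractional covers, since $\phi$ is nonincreasing and is constant on $(-\infty,1]$.

**(F3)** For $\omega\in[1,2)$ and $s\in\mathcal I$, some $t\in\omega\mathcal T_0$ satisfies $1\le s/t\le2$. This follows from $2^mt_0\ge2a$.

By (2) and interlacing, $\nu_k\le\lambda_k(S)$ for $k\le d$. Summing gives $\nu\le f_*$. The matrix $P$ obtained from the minimizing subspace of Theorem 4.1, in a basis diagonalizing $P^TAP$, gives $f_*\le d\nu_d\le d\nu$.

For $t\in\mathcal T_0$, let $v_k$ be orthonormal eigenvectors of $F_t$, and put
$$\Omega^{(t)}=\sum_{k\le d}\max\{\lambda_k(F_t),0\}\,v_kv_k^T.$$
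This matrix covers $t$ and has trace at most $\nu$. By (F1)–(F3), $\Omega_0+2\sum_{t\in\mathcal T_0}\Omega^{(t)}$ is a cover. Since $db\le\nu$, its trace is at most $(2+4m)\nu\le(4\log_2\kappa+18)\nu$. Now apply Theorem 3.1 with $\varepsilon=db$. ∎

### A.3 Proof of Lemma 5.1

Let $\Omega_*$ be an optimal cover. For a guess $\gamma>0$, put $\mathcal S=\{X\succeq0:\mathrm{tr}X\le2\gamma\}$. Starting from $X=0$, we test whether $\Omega=X+(\gamma/p)I$ fractionally covers every $t\in\mathcal T_0$.

Suppose the test fails at $t$. Let $(\lambda_i,v_i)$ be the eigenpairs of $G_t$, and let $j$ of the eigenvalues be at most one. Then $r=d-j\ge1$. Let $Y$ have the $p-j$ columns $\Omega^{-1/2}v_i/\sqrt{\lambda_i}$ with $\lambda_i>1$. We have
$$Y^TF_tY=I,\qquad\mathrm{tr}(Y^T\Omega Y)=\sum_{\lambda_i>1}\lambda_i^{-1}<r.$$
A $d$-dimensional subspace on which $F_t-\Omega_*\preceq0$ meets the range of $Y$ in dimension at least $r$. Hence $Y^T\Omega_*Y$ has $r$ eigenvalues that are at least one. So $W=YY^T/r$ satisfies
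$$\langle W,X\rangle+(\gamma/p)\,\mathrm{tr}\,W<1\le\langle W,\Omega_*\rangle.$$
In particular, $\|W\|_F\le p/\gamma$ and $\langle W,2\Omega_*-X\rangle\ge1$.

Replace $X$ by the Frobenius projection of $X+(\gamma/p)^2W$ onto $\mathcal S$. This projection takes one eigenvalue decomposition. If $\gamma\ge f_*$, then $2\Omega_*\in\mathcal S$, and the update decreases $\|X-2\Omega_*\|_F^2$ by at least $(\gamma/p)^2$. The initial value is at most $4\gamma^2$, so the test passes after at most $4p^2$ updates.

Try $\gamma=db,2db,4db,\dots$, allowing $4p^2$ updates for each guess. The first success comes within $O(m)$ guesses and has $\gamma\le2f_*$. Its matrix has trace at most $3\gamma$. Doubling this matrix and using (F2) proves the lemma. ∎

### A.4 Proof of Lemma 5.2

Let $(\lambda_i,v_i)$ be the eigenpairs of $G$, and write $\Psi=\psi(G)$. If $d$ eigenvalues are at most $C$, the claim is immediate.

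Otherwise, let $\mathcal L$ be the spectral subspace for $(-\infty,2]$, and write its dimension as $d-r$, with $r\ge1$. Fewer than $r$ eigenvalues lie in $(2,C]$, and each has $\phi\le1/2$. Therefore $\sum_{\lambda_i>C}1/\lambda_i\ge r/2$.

Put $D=\mathrm{diag}(\psi(\lambda_i)/\sqrt{\lambda_i})_{\lambda_i>C}$. Since $1/30\le\psi^2\le1$ on $(C,\infty)$,
$$\sigma:=\|D\|_F^2\ge r/60,\qquad\|D\|_2^2\le1/C.$$
Let $\Gamma$ be the standard Gaussian matrix with entries $v_i^Tg_j$, for $\lambda_i>C$ and $j\le r$.

We use the bound of [14, Lemma 1]: for nonnegative weights $e_i$ and independent standard normal variables $\xi_i$,
$$\Pr\Big\{\Big|\sum_ie_i(\xi_i^2-1)\Big|\ge2\|e\|_2\sqrt x+2\|e\|_\infty x\Big\}\le2e^{-x}.$$
Take $e_i=D_{ii}^2$ and $x=\sigma C/100$. For each unit $z$, this gives $\big|\|D\Gamma z\|^2-\sigma\big|\le\sigma/4$ except with probability $2e^{-rC/6000}$.

The unit sphere of $\mathbb R^r$ has a $1/4$-net of at most $9^r$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Thus $\|\Gamma^TD^2\Gamma-\sigma I\|_2\le\sigma/2$, except with probability $2(9e^{-C/6000})^r\le1/(100p)$.

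On this event, $\|\Gamma^TD\zeta\|^2\ge(r/120)\|\zeta\|^2$ on an $r$-dimensional space of vectors $\zeta$. The vectors $y=\sum_i\zeta_iv_i/\sqrt{\lambda_i}$ then form an $r$-dimensional space $\mathcal Y\perp\mathcal L$ on which
$$120\,\|R^T\Psi y\|^2\ge\frac{120}r\|\Gamma^TD\zeta\|^2\ge y^TGy.$$

By Markov's inequality, $\|R\|_F^2\le100p^3$ except with probability $1/(100p)$. For large $c_0$,
$$24000\,p^3\psi(\lambda)^2\le C-\lambda\qquad(\lambda\le2).$$
Below $-\Lambda$ this follows from $\Lambda=Cp^3$. On $[-\Lambda,2]$ it follows from $\psi^2\le e^{-\sqrt{2C}}$.

For $x\in\mathcal L$ and $y\in\mathcal Y$, we conclude that
$$240\|R^T\Psi(x+y)\|^2\ge120\|R^T\Psi y\|^2-240\|R^T\Psi x\|^2\ge y^TGy+x^T(G-CI)x.$$
The matrix in the lemma is therefore negative semidefinite on the $d$-dimensional space $\mathcal L\oplus\mathcal Y$. ∎

### A.5 Proof of Lemma 5.3

We need two facts about matrix functions of $t$.

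**Lemma A.2.** *For every $\mu>0$, there are nonzero real $\tau_l$ and positive semidefinite rank-one matrices $E_l$ such that*
$$\mu(G_t+\mu I)^{-1}=\sum_{l=1}^{2p}\frac{\tau_l}{\tau_l-t}E_l,\qquad\sum_lE_l\preceq I.\tag{5}$$
*Moreover, if a Borel function $h\ge0$ vanishes on $[0,\infty)$, then*
$$\int_{\mathbb R}h(G_t)\frac{dt}{|t|}\preceq\Big(\int_0^\infty h(-\mu)\frac{d\mu}\mu\Big)I.\tag{6}$$

*Proof.* By Rellich's theorem [15, Ch. II, §6], $G_t$ has analytic eigenvalues $\ell_i(t)$ and analytic orthonormal eigenvectors $v_i(t)$ on $\mathbb R$. Since $F_t-tF_t'=B+t^2I\succ0$, we have $t\ell_i'\le\ell_i$. Also $\ell_i(0)>0$, and $\ell_i\to-\infty$ as $|t|\to\infty$. So each branch takes the value $-\mu$ exactly once on each half-line, at a point $\tau$ with $\tau\ell_i'(\tau)<0$.

These $2p$ crossings account for all roots of $\det(G_t+\mu I)$. The rational function in (5) therefore has only simple real poles, and it vanishes at infinity. Its partial fraction expansion is (5), with
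$$E_l=\frac{\mu\,v_i(\tau_l)v_i(\tau_l)^T}{|\tau_l\,\ell_i'(\tau_l)|}.$$
Setting $t=0$ gives $\sum_lE_l\preceq I$. Substituting $\mu=-\ell_i(t)$ on each branch turns the left side of (6) into $\int_0^\infty h(-\mu)\sum_lE_l(\mu)\,d\mu/\mu$. ∎

**Lemma A.3 (Boole's identity).** *If $Y(t)=\sum_lM_l/(\tau_l-t)$ with real $\tau_l$ and $M_l\succeq0$, then*
$$\int_{\mathbb R}Y^2(I+Y^2)^{-1}dt=\pi\sum_lM_l.$$

*Proof.* In the upper half-plane, the Hermitian part of $I-iY(z)$ is at least $I$. Hence $I-(I-iY(z))^{-1}$ is a bounded rational function there. At infinity it equals $i\sum_lM_l/z+O(|z|^{-2})$. Integrate around a large half-disc and take the Hermitian part. ∎

*Step 1: A seminorm.* Put
$$\|\Psi\|_\star^2=\frac{\mathbb E\,\mathrm{env}(\Psi)}{\eta_d\,\mathrm{tr}\,\Omega}.$$
If $\Xi$ and $\Xi'$ are feasible in (3) for $\Psi$ and $\Psi'$, then $\Xi/\alpha+\Xi'/(1-\alpha)$ is feasible for $\Psi+\Psi'$, for $0<\alpha<1$. Optimizing $\alpha$ shows that $\sqrt{\mathrm{env}}$ is a seminorm. Hence so is $\|\cdot\|_\star$, and Minkowski's inequality applies to integrals of families. We must prove $\|\psi(G_t)\|_\star=O(\log2p)$.

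Suppose that each $\Psi_t$, $t\in\mathcal T$, is a sum of at most $n$ members of a collection $\{V_j\}$ that is independent of $R$. By Cauchy–Schwarz, $\Xi=n\sum_jV_jRR^TV_j^T$ is feasible in (3). Thus
$$\mathbb E\sum_jV_jV_j^T\preceq n'I\quad\Longrightarrow\quad\|\Psi\|_\star^2\le nn'.\tag{7}$$
Also, for every positive semidefinite matrix function $g$, the choice of $\omega$ gives
$$\mathbb E\sum_{t\in\mathcal T}g(t)\preceq\frac1{\ln2}\int_{\mathbb R}g(t)\frac{dt}{|t|}.\tag{8}$$

*Step 2: Truncated resolvents.* Fix $\mu>0$. Let $\theta_\mu(\lambda)=\mu/(\lambda+\mu)$ outside $[-2\mu,-\mu/2]$, and let $\theta_\mu=0$ on this interval. Then $|\theta_\mu|\le2$. We claim that
$$\|\theta_\mu(G_t)\|_\star=O(\log2p),\quad\text{uniformly in }\mu.\tag{9}$$

Let $K_t$ be the spectral projection of $G_t$ for $[-2\mu,-\mu/2]$, and put $\Pi_t=I-K_t$. By (6) and (8), $\mathbb E\sum_tK_t\preceq2I$.

Almost surely, no $t\in\mathcal T$ is a pole of (5). For $2^jt_0\le|t|<2^{j+1}t_0$, call $l$ *near* if $\tau_l$ has the sign of $t$ and $2^{j-1}t_0\le|\tau_l|<2^{j+2}t_0$. Write (5) as $Q_t+Y_t+Z_t$, where
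$$Q_t=\sum_{|\tau_l|\ge2^{j+2}t_0}E_l,\qquad Y_t=\sum_{l\text{ near}}\frac{\tau_l}{\tau_l-t}E_l,\qquad Z_t=\sum_lh_l(t)E_l.$$
Then
$$\theta_\mu(G_t)=Q_t-Q_tK_t+Z_t\Pi_t+Y_t\Pi_t,$$
and we bound the four terms.

*The terms $Q_t$ and $Q_tK_t$.* Order the poles by decreasing modulus, so that each $Q_t$ is an initial sum of the $E_l$. It is then a sum of at most $n=1+\lfloor\log_22p\rfloor$ matrices $E_J=\sum_{l\in J}E_l$, with $J$ a dyadic interval of indices. Dyadic intervals of equal length are disjoint, so $\sum_JE_J^2\preceq\sum_JE_J\preceq nI$. By (7), $\|Q_t\|_\star\le n$.

The $E_J$ do not depend on $\omega$, so $\mathbb E\sum_{J,t}E_JK_tE_J\preceq2nI$. Applying (7) to the collection $\{E_JK_t\}$ gives $\|Q_tK_t\|_\star\le\sqrt2\,n$.

*The term $Z_t\Pi_t$.* For the poles counted in $Q_t$, we have $h_l=t/(\tau_l-t)$. For near poles, $h_l=0$. For all others, $h_l=\tau_l/(\tau_l-t)$. In each case,
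$$|h_l(t)|\le\min\{1,\ 4|t/\tau_l|,\ 4|\tau_l/t|\},$$
so $\sum_{t\in\mathcal T}h_l(t)^2=O(1)$.

Write $E_l=e_le_l^T$ and $E=[e_1,\dots,e_{2p}]$. Then $\|E\|_2\le1$ and $Z_t=E\,\mathrm{diag}(h_l)E^T$. It follows that $\|Z_t\|_2\le1$ and $Z_t^2\preceq\sum_lh_l(t)^2E_l$. By (7), $\|Z_t\Pi_t\|_\star=O(1)$.

*The term $Y_t\Pi_t$.* We have
$$\|Y_t\Pi_t\|_2\le\|\theta_\mu(G_t)\|_2+\|Q_t\|_2+\|Z_t\|_2\le4.$$
Hence $\|(I+Y_t^2)^{1/2}\Pi_t\|_2^2\le17$, which implies
$$Y_t\Pi_tY_t\preceq17\,Y_t^2(I+Y_t^2)^{-1}.$$
For each $j$ and each sign, the set of near poles is fixed, and Lemma A.3 applies to $\pm Y_t$ with $M_l=|\tau_l|E_l$. The corresponding point of $\mathcal T$ has density at most $1/(2^jt_0\ln2)$. Each pole is near for at most three values of $j$. Therefore
$$\mathbb E\sum_tY_t^2(I+Y_t^2)^{-1}\preceq\frac{12\pi}{\ln2}I.$$
By (7), $\|Y_t\Pi_t\|_\star=O(1)$. This proves (9).

*Step 3: The filter.* Let $\psi_0=e^{-u}/(1+u)$, with $u=\sqrt{C/\lambda}$ taken on the principal branch. This function is analytic on $\mathbb C\setminus(-\infty,0]$. Since $\mathrm{Re}\,u\ge0$, we have $|\psi_0|\le\min\{1,1/|u|\}$ and $|1-\psi_0|\le2|u|$. Cauchy's formula on a keyhole contour gives
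$$\psi_0(\lambda)=1-\int_0^\infty\frac{w(\mu)}{\lambda+\mu}\,d\mu,\qquad w(\mu)=\frac1\pi\,\mathrm{Im}\,\psi_0(-\mu+i0),$$
where $|w(\mu)|\le\min\{\sqrt{\mu/C},\sqrt{C/\mu}\}$. Thus $\int|w|\,d\mu/\mu\le4$. Letting $\lambda\downarrow0$ gives $\int w\,d\mu/\mu=1$.

For real $\lambda$, define
$$\psi_1(\lambda)=1-\int_0^\infty w(\mu)\,\theta_\mu(\lambda)\frac{d\mu}\mu.$$
Then $\psi_1=\psi$ on $[0,\infty)$. By (9) and Minkowski's inequality, $\|\psi_1(G_t)\|_\star=O(\log2p)$.

For $x>0$, we have
$$|\theta_\mu(-x)|\le2\min\{1,\mu/x\},\qquad|1-\theta_\mu(-x)|\le2\min\{1,x/\mu\}.$$
Integrating against $|w|\,d\mu/\mu$ gives
$$|1-\psi_1(-x)|\le8\sqrt{C/x},\qquad|\psi_1(-x)|\le8\sqrt{x/C}.$$
Splitting the next integral at $C$ and $\Lambda$, we obtain
$$\int_0^\infty\big(\psi(-x)-\psi_1(-x)\big)^2\frac{dx}x\le64+81\ln(\Lambda/C)+64=O(\log2p).$$
By (6), (7) and (8), $\|(\psi-\psi_1)(G_t)\|_\star=O(\sqrt{\log2p})$. Adding the two bounds proves Lemma 5.3. ∎

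### A.6 Proof of Theorem 5.1

Let $U_i$ be the set of real $s$ not covered by $\Omega_0+2\Omega_i$. For every fixed $s$,
$$\Pr\{s\in U_i\}\le\frac1{50p}.\tag{10}$$
For $s\notin\mathcal I$, this follows from (F1). For $s\in\mathcal I$, condition on $\omega$ and choose $t\in\mathcal T$ by (F3). Lemmas 5.1 and 5.2 show that $\Omega_i$ covers $t$ with probability at least $1-1/(50p)$. In that case $2\Omega_i$ covers $s$, by (F2).

The number of scales may be far larger than $p$, so we do not take a union bound over them. Each $U_i$ is open and bounded. It has at most $2p$ boundary points, because they are roots of $\det(F_s-\Omega_0-2\Omega_i)$.

Suppose that $U_1\cap U_2$ is nonempty, and let $s_0$ be its infimum. Then $s_0$ is a boundary point of one of the two sets, and both sets contain an interval $(s_0,s_0+\delta)$.

Condition on $U_1$, and fix one of its boundary points $s_0$. By independence, (10) and Fatou's lemma applied to the points $s_0+1/n$, the set $U_2$ contains such an interval with probability at most $1/(50p)$. The same holds with the roles exchanged. Hence
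$$\Pr\{U_1\cap U_2\ne\emptyset\}\le\frac{4p}{50p}=0.08.$$
Outside this event, $\widehat\Omega=\Omega_0+2\Omega_1+2\Omega_2$ is a cover.

By Lemmas 5.1 and 5.3,
$$\mathbb E\,\mathrm{tr}\,\widehat\Omega=O\big(1+C+\eta_d\log^22p\big)f_*=O(\log2d\,\log^22p)\,f_*.$$
With probability at least $3/4$, the trace is at most four times its mean. Both events therefore hold with probability at least $0.67$. Theorem 3.1 then gives $f(P)\le\mathrm{tr}\,\widehat\Omega+db\le\rho f_*$. ∎

## References

[1] L. Li and Z. Zhang, "Semi-supervised domain adaptation by covariance matching," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 41, 2019.

[2] Y. Cai, L.-H. Zhang, Z. Bai, and R.-C. Li, "On an eigenvector-dependent nonlinear eigenvalue problem," *SIAM J. Matrix Anal. Appl.*, vol. 39, 2018.

[3] D. Lu, "Nonlinear eigenvector methods for convex minimization over the numerical range," *SIAM J. Matrix Anal. Appl.*, vol. 41, 2020.

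[4] Z. Lai, L.-H. Lim, and K. Ye, "Grassmannian optimization is NP-hard," arXiv:2406.19377, 2024.

[5] A. Nemirovski, "Sums of random symmetric matrices and quadratic optimization under orthogonality constraints," *Math. Program.*, vol. 109, 2007.

[6] A. M.-C. So, "Moment inequalities for sums of random matrices and their applications in optimization," *Math. Program.*, vol. 130, 2011.

[7] K. Shu, "The unbalanced Procrustes problem is NP-hard," arXiv:2612.01913, 2026.

[8] M. Olfat and A. Aswani, "Convex formulations for fair principal component analysis," in *Proc. AAAI Conf. Artif. Intell.*, 2019.

[9] C.-K. Li and N.-S. Sze, "Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations," *Proc. Amer. Math. Soc.*, vol. 136, 2008.

[10] H. J. Woerdeman, "The higher rank numerical range is convex," *Linear Multilinear Algebra*, vol. 56, 2008.

[11] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2000.

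[12] H.-C. Cheng and P.-C. Liu, "Error exponents for quantum packing problems via an operator layer cake theorem," arXiv:2507.06232, 2025.

[13] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[14] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[15] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Berlin, Germany: Springer, 1976.
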